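# When Is Single-Shuffle SGD Better than GD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie conjectured that, for $n$ well-conditioned matrices and $K$ epochs, the expected updates of single-shuffle SGD, random-reshuffle SGD and gradient descent satisfy $\|W_{\rm SS}\|\le\|W_{\rm RS}\|\le\|W_{\rm GD}\|$. They proved this for generic matrices, with a step-size that depends on the matrices. The second inequality has since been proved uniformly, but the first has been disproved. We show that, for all matrices and dimensions, a step-size $\eta\le c\varepsilon/\sqrt{nK}$ gives
$$\|W_{\rm SS}\|\le(1-\varepsilon)\|W_{\rm RS}\|+\varepsilon\|W_{\rm GD}\|\le\|W_{\rm GD}\|.$$
We then determine the largest step-size for which $\|W_{\rm SS}\|\le\|W_{\rm GD}\|$. For $K\ge2$ and every fixed dimension $d\ge2$, it has order $\max\{(nK)^{-1/2},(n^2K)^{-1/3},n^{-2}\}$. The largest step-size that works for all $K$ at once is exactly $1-\cos(2\pi/n)$, for all large $n$.

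## 1 Introduction

Training a model usually means minimizing an average of $n$ component functions. Gradient descent (GD) uses all components at every step, while stochastic gradient descent (SGD) uses one. Implementations of SGD typically visit each component once per *epoch*, in a random order. *Random reshuffling* redraws the order in every epoch. *Single shuffling* draws it once and keeps it.

On quadratic problems these methods multiply matrices. Given positive semidefinite (PSD) $d\times d$ matrices $A_1,\dots,A_n$ and a uniformly random permutation $\sigma$, put $P_\sigma=A_{\sigma(n)}\cdots A_{\sigma(1)}$ and $G=\frac1n\sum_iA_i$. The expected updates over $K$ epochs are
$$W_{\rm SS}=\mathbb E[P_\sigma^K],\qquad W_{\rm RS}=(\mathbb E P_\sigma)^K,\qquad W_{\rm GD}=G^{nK}.$$
Recht and Ré [8] conjectured the matrix AM-GM inequality $\|W_{\rm RS}\|\le\|W_{\rm GD}\|$, which is false for general PSD matrices [5, 3].

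Call the family *$\eta$-conditioned* if $(1-\eta)I\preceq A_i\preceq I$ for all $i$. Yun, Sra and Jadbabaie [9] conjectured that, for some $\eta>0$ independent of the matrices, all $\eta$-conditioned families satisfy the *SS-RS-GD inequalities*
$$\|W_{\rm SS}\|\le\|W_{\rm RS}\|\le\|W_{\rm GD}\|.\tag{1}$$
Peng [7] disproved the first inequality and proved the second for $\eta$ of order $n^{-2}$. Liu [6] improved this to the optimal order $n^{-1/2}$. These results leave two questions about single shuffling open.

- A violation of the first inequality may be tiny. How much of the advantage of reshuffling over GD can single shuffling lose?
- The comparison of single shuffling with GD was to follow from the first inequality. Does it still hold, and up to which step-size?

**Our contributions & paper organization.** We prove a version of (1) with a slack $\varepsilon$, which holds for all matrices and has a dimension-free step-size constant (Theorem 1). In words:

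> *At step-sizes $o(1/\sqrt{nK})$, shuffling once keeps all but a vanishing fraction of the advantage that reshuffling has over GD.*

We then study the *SS-GD inequality*
$$\|W_{\rm SS}\|\le\|W_{\rm GD}\|.\tag{2}$$
Theorem 2 gives, for large $n$, its exact step-size constant when the number of epochs is unlimited. Theorem 3 gives the order of the constant as a function of both $n$ and $K$.

Section 2 reviews the setting and earlier work. Section 3 states the theorems, and Section 4 derives them from four lemmas. Appendix A contains the counterexamples, and Appendix B proves the three technical lemmas.

## 2 Background and motivation

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The symbol $\mathbb E$ averages over permutations, and $\mathbb E_i$ over a uniform index $i\in[n]$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants, which may change between occurrences. Constants $c_d,C_d$ depend only on $d$. Reversing $\sigma$ transposes $P_\sigma$, so $W_{\rm SS}$ and $W_{\rm RS}$ are symmetric.

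### 2.1 Connection of (1) and (2) to SGD

Let $f_1,\dots,f_n$ be quadratic forms with $0\preceq\nabla^2f_i\preceq I$. A gradient step of size $\eta\le1$ on $f_i$ multiplies the iterate by $A_i=I-\eta\nabla^2f_i$, and these matrices are $\eta$-conditioned. After $nK$ steps from $z_0$, the expected iterates of the three methods are $W_{\rm SS}z_0$, $W_{\rm RS}z_0$ and $W_{\rm GD}z_0$. The last is also the expected iterate of with-replacement SGD. Each norm in (1) is thus the distance from the expected iterate to the minimizer $0$, for the worst unit initialization.

### 2.2 Motivation: the uniform results do not cover single shuffling

**Matrix-dependent step-sizes.** Theorem 1 of [9], together with Theorem 1 of De Sa [3], proves (1) for generic Hessians and all $\eta$ below an unspecified threshold that depends on those Hessians. For single shuffling, [9] obtains matrix-independent constants only when $n=2$ and either $d=2$ or $K$ is a power of two. It suggests $1/(nK)$ as the possible order of the general constant.

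**Results for reshuffling.** Liu [6] proves the second inequality of (1) for $\eta\le1/(16\sqrt n+1)$ and shows that it can fail at $(2\pi+o(1))/\sqrt n$. Zhong [10] proves the AM-GM inequality for products of $m$ out of $n$ arbitrary PSD matrices when $n\ge2\lceil m/2\rceil^2$. Both results concern a single pass through the data. This suffices for reshuffling, because its epochs are independent. It does not control $\mathbb E[P_\sigma^K]$, where a rare bad order is repeated $K$ times.

**Disproof of the first inequality.** For $n=3$, $K=2$, $d=4$ and every $\eta>0$, Peng [7] gives an $\eta$-conditioned family with $\|W_{\rm SS}\|>\|W_{\rm RS}\|$. Any matrix-independent version of Theorem 1 of [9] must therefore have some slack.

## 3 Main results: matrix-independent step-size constants

### 3.1 The SS-RS-GD inequalities hold for all matrices, up to a vanishing slack

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $K\ge1$, $d\ge1$ and $\varepsilon\in(0,1]$. If $\eta\le c\varepsilon/\sqrt{nK}$, then every $\eta$-conditioned family satisfies*
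$$\|W_{\rm SS}\|\le(1-\varepsilon)\|W_{\rm RS}\|+\varepsilon\|W_{\rm GD}\|\le\|W_{\rm GD}\|.$$

The second inequality is already known [6]. The first can be written as
$$\|W_{\rm GD}\|-\|W_{\rm SS}\|\ge(1-\varepsilon)\big(\|W_{\rm GD}\|-\|W_{\rm RS}\|\big).$$
For the step-size $\eta=O(\log(nK)/(nK))$ that motivates [9], one can take $\varepsilon=O(\log(nK)/\sqrt{nK})$ once $nK$ is large.

### 3.2 The exact constant for an unlimited number of epochs

Let $\eta^*(n,K,d)$ be the supremum of those $\eta\in[0,1]$ for which all $\eta$-conditioned families in dimension $d$ satisfy (2).

**Theorem 2.** *There is an absolute constant $n_0\ge5$ such that the following hold.*

*(a) If $n\ge2$ and $\eta\le1-\cos(\pi/n)$, then every $\eta$-conditioned family satisfies $\|P_\sigma\|\le\|G\|^n$ for every permutation $\sigma$.*

*(b) If $n\ge n_0$ and $\eta\le1-\cos(2\pi/n)$, then every $\eta$-conditioned family satisfies (2) for every $K\ge1$.*

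*(c) If $n\ge5$, $d\ge2$ and $1-\cos(2\pi/n)<\eta\le1$, then some $\eta$-conditioned family violates (2) for all large $K$.*

*In particular, for $n\ge n_0$ and $d\ge2$,*
$$\inf_{K\ge1}\eta^*(n,K,d)=1-\cos\frac{2\pi}n.$$

For $n=2$, part (a) is the inequality $\|AB\|\le\frac14\|A+B\|^2$ of Bhatia and Kittaneh [1].

### 3.3 The step-size constant has three regimes

Define
$$\tau(n,K)=\max\big\{(nK)^{-1/2},(n^2K)^{-1/3},n^{-2}\big\}=\begin{cases}(nK)^{-1/2},&K\le n,\\(n^2K)^{-1/3},&n\le K\le n^4,\\ n^{-2},&K\ge n^4.\end{cases}$$

**Theorem 3.** *For all $n,K,d\ge2$,*
$$c_d\,\tau(n,K)\le\eta^*(n,K,d)\le C\,\tau(n,K).$$
*If $K\le n$ or $K\ge n^4$, then $c_d$ can be replaced by an absolute constant.*

**Is the step-size in Theorem 1 optimal?** For fixed $\varepsilon$ and $2\le K\le n$ it is optimal up to a constant factor, since even (2) fails beyond $C/\sqrt{nK}$. We do not claim that the dependence on $\varepsilon$ is optimal.

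**Can single shuffling be worse than both other methods?** Yes. Whenever $C\tau(n,K)<\eta\le1/(16\sqrt n+1)$, Theorem 3 and [6] give $\eta$-conditioned $2\times2$ matrices with $\|W_{\rm RS}\|\le\|W_{\rm GD}\|<\|W_{\rm SS}\|$.

**What remains open?** For $n<K<n^4$, our matching lower bound has a constant that depends on $d$. The dimension-free bound that we prove in this range is $c\max\{(nK)^{-1/2},n^{-2}\}$. We have also not computed $n_0$. For smaller $n$, Theorem 2 determines $\inf_K\eta^*$ within a factor of four.

## 4 Proofs of the theorems

The case $G=0$ is trivial. Otherwise, as in [7], we divide all $A_i$ by $\|G\|\in[1-\eta,1]$, which rescales the three expected updates equally. In this section and Appendix B we therefore assume
$$\|G\|=1,\qquad M_i:=I-A_i\preceq\eta I,\qquad 0\preceq M:=I-G\preceq\eta I.$$
The centered matrices $N_i=A_i-G=M-M_i$ sum to zero. If $\eta\le\frac12$, then $\|M_i\|,\|N_i\|\le2\eta$.

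If $f,f'$ are vector-valued functions on $[n]$ with zero sum, then
$$\mathbb E\langle f(\sigma(j)),f'(\sigma(j'))\rangle=\chi_{jj'}\,\mathbb E_i\langle f(i),f'(i)\rangle,\qquad\chi_{jj'}=\frac{n\mathbf 1_{j=j'}-1}{n-1}.\tag{3}$$
The matrix $\chi$ has zero row sums and norm $n/(n-1)\le2$. Hence zero-sum functions $f_1,\dots,f_n$ satisfy
$$\mathbb E\Big\|\sum_jf_j(\sigma(j))\Big\|^2\le2\sum_j\mathbb E_i\|f_j(i)\|^2.\tag{4}$$

### 4.1 Proof of Theorem 1

The following lemma, proved in Appendix B.1, compares both shuffling schemes with the same quantity $L$.

**Lemma 4.** *There are absolute constants $C_0$ and $\theta_0\in(0,1]$ with the following property. If $\theta:=4nK\eta^2\le\theta_0$, then for every unit vector $v$ there is $L\ge0$ such that*
$$|1-v^TW_{\rm RS}v-L|\le C_0\sqrt\theta\,L,\qquad 1-v^TW_{\rm SS}v\ge(1-C_0\sqrt\theta)L.$$
*Moreover, $v^TW_{\rm RS}v\ge-C_0\theta$ and $v^TW_{\rm SS}v\ge-C_0\theta$.*

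Choose $c$ so that $\theta\le\theta_0$ and $C_0\sqrt\theta\le\varepsilon/2$. The lemma gives $-\varepsilon\le v^TW_{\rm RS}v\le1$, so $\|W_{\rm RS}\|\le1$. It also gives
$$1-v^TW_{\rm SS}v\ge(1-\tfrac\varepsilon2)L\ge(1-\varepsilon)(1+\tfrac\varepsilon2)L\ge(1-\varepsilon)(1-v^TW_{\rm RS}v).$$
Thus $-\varepsilon\le v^TW_{\rm SS}v\le(1-\varepsilon)\|W_{\rm RS}\|+\varepsilon$ for every unit $v$. Since $W_{\rm SS}$ is symmetric and $\|W_{\rm GD}\|=1$, the theorem follows. ∎

### 4.2 Proof of Theorem 2

We start from an exact formula for the change of the norm over one epoch.

**Lemma 5.** *Let $u_j=A_{\sigma(j)}u_{j-1}$ for $j\in[n]$, and let $w=(u_0+u_n)/2$. Then*
$$\|u_n\|^2-\|u_0\|^2=-\sum_{j=1}^n\|u_j-u_{j-1}\|^2-2n\,w^TMw+2\sum_{j=1}^n(u_{j-1}-w)^TM_{\sigma(j)}(u_{j-1}-w).$$

*Proof.* Since $M_{\sigma(j)}u_{j-1}=u_{j-1}-u_j$, the last sum equals
$$\sum_ju_{j-1}^T(u_{j-1}-u_j)-2w^T(u_0-u_n)+n\,w^TMw.$$
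The first term is $\frac12(\|u_0\|^2-\|u_n\|^2+\sum_j\|u_j-u_{j-1}\|^2)$, and $2w^T(u_0-u_n)=\|u_0\|^2-\|u_n\|^2$. ∎

We also use two discrete Wirtinger inequalities (cf. [4]). For vectors $e_0,\dots,e_n$,
$$\sum_{j=1}^n\|e_j-e_{j-1}\|^2\ge2(1-\cos\alpha)\sum_{j=0}^{n-1}\|e_j\|^2.\tag{5}$$
This holds with $\alpha=\pi/n$ if $e_n=-e_0$. It holds with $\alpha=2\pi/n$ if $e_n=e_0$ and $\sum_{j<n}e_j=0$. Indeed, the shift $(e_0,\dots,e_{n-1})\mapsto(e_1,\dots,e_n)$ is orthogonal. Its eigenvalues are the $n$-th roots of $-1$ in the first case, and the $n$-th roots of unity other than $1$ in the second.

For part (a), take $e_j=u_j-w$ in Lemma 5, so that $e_n=-e_0$. Since $M\succeq0$ and $M_i\preceq\eta I$, (5) gives $\|u_n\|\le\|u_0\|$.

For part (b), we measure each $P_\sigma$ in a norm adapted to $\sigma$. The construction is in Appendix B.2.

**Lemma 6.** *Let $n\ge n_0$ and $\eta=1-\cos(2\pi/n)$. There are positive definite matrices $H_\sigma$ such that*
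$$P_\sigma^TH_\sigma P_\sigma\preceq H_\sigma\quad\text{for all }\sigma,\qquad\mathbb E\big[H_\sigma^{-1}+P_\sigma^TH_\sigma P_\sigma\big]\preceq2I.$$

For a unit vector $v$ and $K\ge1$, the first property gives
$$2|v^TP_\sigma^Kv|\le v^TH_\sigma^{-1}v+(P_\sigma^Kv)^TH_\sigma P_\sigma^Kv\le v^T\big(H_\sigma^{-1}+P_\sigma^TH_\sigma P_\sigma\big)v.$$
Taking expectations proves (b). Part (c) is proved in Appendix A.1. ∎

### 4.3 Proof of Theorem 3

The upper bound is proved in Appendix A.2. For $K\le n$, the lower bound is Theorem 1 with $\varepsilon=1$. For $K\ge n^4$, it follows from Theorem 2(a), because $1-\cos(\pi/n)\ge n^{-2}$. The remaining range is covered by the next lemma, proved in Appendix B.3.

**Lemma 7.** *For each $d$ there is $c_d\in(0,1]$ such that, if $n\eta\le c_d$ and $Kn^2\eta^3\le c_d$, then $\mathbb E\|P_\sigma^Kv\|^2\le\|v\|^2$ for all $v\in\mathbb R^d$.*

If $K\ge n$ and $\eta\le c_d(n^2K)^{-1/3}$, both hypotheses hold. Jensen's inequality then gives $\|W_{\rm SS}\|\le1$. ∎

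## A Counterexamples for the SS-GD inequality

Our examples are $2\times2$, with $\|G\|=1$ and all spectra in an interval $[a_-,a_+]$ that contains $1$. Dividing by $a_+$ makes them $(1-a_-/a_+)$-conditioned. Taking direct sums with an identity matrix before this division extends them to all $d\ge2$.

### A.1 Proof of Theorem 2(c)

Choose $a$ with $1-\eta<a<\cos(2\pi/n)$. Let $\zeta=e^{2\pi\mathrm i/n}$, $x_j=\operatorname{Re}\zeta^j$ and
$$A_j=\begin{pmatrix}1&sx_j\\sx_j&a\end{pmatrix}.$$
Then $G=\operatorname{diag}(1,a)$. For small $s>0$, the rescaled family is $\eta$-conditioned, and every $P_\sigma$ has two simple positive eigenvalues, close to $1$ and $a^n$.

Let $\lambda$ be the larger eigenvalue of $A_n\cdots A_1$, with eigenvector $(1,\,sy_0+O(s^2))$. Here $n$ and $a$ are fixed, and the error terms may depend on them. After $j$ steps this vector becomes
$$\Big(1+s^2\sum_{i\le j}x_iy_{i-1}+O(s^3),\ \ sy_j+O(s^2)\Big),\qquad y_j=ay_{j-1}+x_j.$$
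The eigenvector equation forces $y_n=y_0$. The unique such solution is $y_{j-1}=\operatorname{Re}\big(\zeta^j/(\zeta-a)\big)$. Consequently, for small $s$,
$$\lambda=1+\frac{ns^2}2\cdot\frac{\cos(2\pi/n)-a}{|\zeta-a|^2}+O(s^3)>1.$$
Thus $\operatorname{tr}W_{\rm SS}\ge\lambda^K/n!\to\infty$, while $\|W_{\rm GD}\|=1$. ∎

### A.2 The upper bound in Theorem 3

Appending an identity matrix changes neither $W_{\rm SS}$ nor the property $\|G\|=1$. Since $\tau(n-1,K)\le4\tau(n,K)$, we may assume $n=2m$. Take signs $x_i=\pm1$, with $m$ of each kind, and let
$$A_i=\begin{pmatrix}1-\mu+bx_i&\mu\\\mu&1-\mu-bx_i\end{pmatrix},\qquad0<\mu\le b\le\tfrac18.$$
All entries are positive, $\|G\|=1$, and the spectra lie in $[1-3b,1+b]$. Hence $\|W_{\rm SS}\|>1$ implies $\eta^*\le4b$.

**Few epochs: $2\le K\le n/2500$.** Take $\mu=1/n$ and $b=12/\sqrt{nK}$. Then $Kb\le\frac14$ and $\mu\le b/100$. Let $w=\lceil n/100\rceil\le n/50$.

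The entry $[P_\sigma]_{22}$ is a sum of positive weights over paths on the states $\{1,2\}$. Keep only the $w^2$ paths that switch to state $1$ at a step in $[1,w]$, switch back at a step in $(m-w,m]$, and make no other switches. Encode a path by $s_j=1$ if step $j$ stays in state $1$, $s_j=-1$ if it stays in state $2$, and $s_j=0$ at a switch.

Since $\log(1+z)\ge z-0.6z^2$ for $|z|\le\frac16$, such a path has weight at least
$$\mu^2\exp\Big(b\sum_js_jx_{\sigma(j)}-1-\tfrac23nb^2\Big).$$
Let $\bar s_j$ be the average of $s_j$ over these paths. Jensen's inequality and $(w\mu)^2\ge e^{-10}$ give
$$[P_\sigma]_{22}\ge\exp\Big(b\sum_j\bar s_jx_{\sigma(j)}-\tfrac23nb^2-11\Big).$$

The law of $\sigma$ is unchanged by independent random swaps of positions $j$ and $j+m$, for $j\in[m]$. Average $\exp(Kb\sum_j\bar s_jx_{\sigma(j)})$ over these swaps. The result is the exponential of a mean-zero variable, multiplied by
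$$\prod_{j=1}^m\cosh\Big(\tfrac{Kb}2(\bar s_j-\bar s_{j+m})(x_{\sigma(j)}-x_{\sigma(j+m)})\Big).$$
For $w<j\le m-w$ we have $\bar s_j-\bar s_{j+m}=2$, and the two signs differ with probability at least $\frac12$. By Jensen's inequality and $\log\cosh z\ge z^2/2-z^4/12$,
$$\log\mathbb E\exp\Big(Kb\sum_j\bar s_jx_{\sigma(j)}\Big)\ge\frac{m-2w}2\log\cosh(2Kb)\ge0.43\,nK^2b^2.$$
Finally, $[W_{\rm SS}]_{22}\ge\mathbb E([P_\sigma]_{22})^K$ and $K\ge2$, so
$$\log[W_{\rm SS}]_{22}\ge\big(0.43-\tfrac13\big)nK^2b^2-11K>13K-11K>0.$$

**Many epochs: $K>n/2500$.** Take $\mu=b=C_1\max\{(n^2K)^{-1/3},n^{-2}\}$, with $C_1$ large. We may assume that $b$ is at most a small absolute constant $b_0$, since otherwise $\eta^*\le1\le b/b_0$.

The two matrices in the family are $A_\pm=\Delta\exp(sJ_\pm)$, where
$$J_\pm=\frac1{\sqrt2}\begin{pmatrix}\pm1&1\\1&\mp1\end{pmatrix},\qquad\Delta^2=1-2b-b^2,\qquad s=\operatorname{artanh}\frac{\sqrt2\,b}{1-b}\ge\sqrt2\,b.$$
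We have $J_\pm^2=I$ and $\operatorname{tr}J_\pm=\operatorname{tr}(J_+J_-)=0$. Computing the trace and determinant shows that $A_+^mA_-^m$ has eigenvalues $\Delta^ne^{\pm y}$, where $y\ge0$ and $\cosh y=\cosh^2(ms)$.

Comparing power series gives $\cosh^2z>\cosh(\sqrt2z)$ for $z>0$. So the function $\operatorname{arcosh}(\cosh^2z)-\sqrt2z$ is positive. It is asymptotic to $z^3/(6\sqrt2)$ at zero and to $(2-\sqrt2)z$ at infinity, and is therefore at least $c\min\{z^3,z\}$.

Since $n\log\Delta\ge-nb-Cnb^2$, the eigenvalue $\lambda=\Delta^ne^y$ satisfies
$$\log\lambda\ge c\min\{(nb)^3,nb\}-Cnb^2\ge\tfrac c2\min\{(nb)^3,nb\}.$$
The last step uses $nb^2\le b_0\,nb$ and $nb^2\le(nb)^3/C_1$. Moreover, $K(nb)^3\ge C_1^3n$ and $Knb\ge C_1n/200$. Thus $K\log\lambda\ge2n$ when $C_1$ is large.

The event $P_\sigma=A_+^mA_-^m$ has probability at least $2^{-n}$, and every $P_\sigma^K$ has positive trace. Hence $\operatorname{tr}W_{\rm SS}\ge2^{-n}e^{2n}>2$, and $\|W_{\rm SS}\|>1$. ∎

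## B Proofs of technical lemmas

### B.1 Proof of Lemma 4

As in the one-epoch arguments of [7, 6], we bound higher-order terms through the action of their two outer factors on $v$. The new difficulty is the sum over epochs. Estimated directly, it costs a factor $K$ for each $N_i$. Steps 1 and 2 reduce this cost to $\sqrt K$.

Put $\nu=2\eta$ and $B=G^n$, so that $\|N_i\|\le\nu$ and $\theta=nK\nu^2$. Define
$$\gamma=1-v^TB^Kv,\qquad\delta^2=\sum_{l=0}^{n-1}\mathbb E_i\|G^lN_iv\|^2,\qquad h=\sum_{l=0}^{n-1}\frac{n-1-l}{n-1}\,\mathbb E_i\,(N_iv)^TG^lN_iv.$$
We prove the lemma with $L=\gamma+Kh$. Since $0\preceq G\preceq I$,
$$\|G^tv-v\|^2\le\gamma\quad(0\le t\le nK),\qquad\sum_{k=0}^{K-1}\|(I-G^j)B^kv\|^2\le\gamma\quad(0\le j\le n).\tag{6}$$
The weights in $h$ decrease and have mean $\frac12$. Chebyshev's sum inequality and $G^l\succeq G^{2l}$ give $\delta^2/2\le h$, and clearly $h\le n\nu^2/2$. Therefore
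$$\Lambda:=K\delta^2+\theta\gamma\le2\min\{L,\theta\}.$$

Let $W$ be $W_{\rm SS}$ or $W_{\rm RS}$, viewed as an expected product of $nK$ matrices. Substitute $A_i=G+N_i$ and write $v^TWv=\sum_r\Gamma_r$, where $\Gamma_r$ collects the terms with $r$ factors $N_i$. Then $\Gamma_0=1-\gamma\ge0$ and $\Gamma_1=0$. We will show that
$$|\Gamma_r|\le C^r\theta^{(r-2)/2}\Lambda\qquad(r\ge3),\tag{7}$$
$$\Gamma_2=-Kh-\Gamma'+O\big(\sqrt{K\delta^2\theta\gamma}+\theta\gamma\big).\tag{8}$$
Here $\Gamma'=0$ for reshuffling, and $0\le\Gamma'\le CK\delta^2$ for single shuffling. For small $\theta$, both $\sum_{r\ge3}|\Gamma_r|$ and the error in (8) are $O(\sqrt\theta L)$. Also $\sum_{r\ge2}|\Gamma_r|=O(\theta)$. So (7) and (8) imply the lemma.

**Step 1: grouping by epochs.** Fix $r\ge2$. In a term of $\Gamma_r$, the factors $N_i$ occur in epochs $0\le k_1<\dots<k_p<K$. They form blocks of sizes $r_1,\dots,r_p\ge1$ with sum $r$. In time order, let $j_1,\dots,j_r\in[n]$ be their positions within their epochs, and let $i_1,\dots,i_r$ be their indices. Positions increase within each block. Let $X_s$ be the product of the $n$ factors in epoch $k_s$.

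A block of size one has the form $G^{n-j}N_iG^{j-1}$. Its position $j$ is summed over all of $[n]$, and $\sum_jN_{\sigma(j)}=0$. We may therefore replace it by
$$G^{n-j}N_iG^{j-1}-G^{n-1}N_i=G^{n-j}\big[(I-G^{j-1})N_i-N_i(I-G^{j-1})\big].\tag{9}$$
If the last block has size one, we subtract $N_iG^{n-1}$ from it instead. Its transpose then has the form (9), with $n+1-j$ in place of $j$.

For fixed block sizes and positions, define
$$\Phi(i_1,\dots,i_r)=\sum_{k_1<\dots<k_p}v^TB^{K-1-k_p}X_pB^{k_p-k_{p-1}-1}\cdots X_1B^{k_1}v.$$
This function has zero sum in each variable. The term $\Gamma_r$ is the sum of $\mathbb E\Phi$ over all block sizes and positions. For single shuffling, $i_b=\sigma(j_b)$. For reshuffling, each block uses its own independent permutation.

**Step 2: the sum over epochs.** Put $\lambda=\min\{1,r/K\}\in[1/K,1]$ and $\bar\nu=\nu/\sqrt\lambda$, and define
$$\varphi_l(i)=\sqrt K\,\big(\|G^lN_iv\|+2\nu\sqrt\gamma\big).$$
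Let $\ell=n-j_1$ if $r_1=1$, and $\ell=j_2-j_1-1$ otherwise. Let $\ell'=j_r-1$ if $r_p=1$, and $\ell'=j_r-j_{r-1}-1$ otherwise. We claim that, for $r\ge3$,
$$|\Phi(i_1,\dots,i_r)|\le(2e)^r\,\bar\nu^{\,r-2}\,\varphi_\ell(i_1)\,\varphi_{\ell'}(i_r).\tag{10}$$
If $p=1$, then $\ell$ and $\ell'$ measure two different gaps of the block. The claim follows by applying (6) to each of the $K$ terms.

Suppose $p\ge2$, and let $\Omega=(I-B+\lambda I)^{1/2}$. Then $\|\Omega^{-1}\|\le\lambda^{-1/2}$ and $\|\Omega^{-1}(I-G^j)\|\le1$ for $0\le j\le n$. The matrices $\tilde X_s=\Omega^{-1}X_s\Omega^{-1}$ satisfy
$$\|\tilde X_s\|\le2\bar\nu^{\,r_s}.$$
This follows from (9) if $r_s=1$, and from $\nu^{r_s}/\lambda\le\bar\nu^{\,r_s}$ if $r_s\ge2$.

Give sequences of $K$ vectors the Euclidean norm, and define
$$x_k=\Omega^{-1}X_1B^kv,\qquad y_k=\Omega^{-1}X_p^TB^{K-1-k}v,\qquad(\mathcal Cz)_k=\sum_{k'<k}\Omega B^{k-k'-1}\Omega\,z_{k'}.$$
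Then $\Phi=\langle y,\mathcal C\tilde X_{p-1}\mathcal C\cdots\tilde X_2\mathcal Cx\rangle$, where matrices act on each term of a sequence.

Let $\mathcal D$ multiply the $k$-th term by $e^{-\lambda k}$. On an eigenspace of $B$ with eigenvalue $\beta$, the operator $\mathcal D\mathcal C\mathcal D^{-1}$ is a truncated convolution with a nonnegative kernel of total mass
$$(1-\beta+\lambda)\sum_{l\ge1}\beta^{l-1}e^{-\lambda l}=\frac{1-\beta+\lambda}{e^\lambda-\beta}\le1.$$
Hence $\|\mathcal D\mathcal C\mathcal D^{-1}\|\le1$. The operator $\mathcal D$ commutes with each $\tilde X_s$, and $\|\mathcal D\|\|\mathcal D^{-1}\|\le e^{\lambda K}\le e^r$. It follows that
$$|\Phi|\le e^r\|x\|\|y\|\prod_{1<s<p}\|\tilde X_s\|.$$

If $r_1\ge2$, then (6) gives $\|x\|\le\bar\nu^{\,r_1-1}\varphi_\ell(i_1)$. If $r_1=1$, consider the constant sequence
$$x_k^\circ=\Omega^{-1}(I-G^{j_1-1})G^{n-j_1}N_{i_1}v.$$
By (9), both parts of (6), and $\lambda^{-1}\le K$,
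$$\|x^\circ\|\le\sqrt K\,\|G^\ell N_{i_1}v\|,\qquad\|x-x^\circ\|\le2\sqrt K\,\nu\sqrt\gamma.\tag{11}$$
So the same bound on $\|x\|$ holds. Symmetrically, $\|y\|\le\bar\nu^{\,r_p-1}\varphi_{\ell'}(i_r)$. This proves (10).

**Step 3: the average over permutations.** Let $m(j)$ be the number of entries of $j=(j_1,\dots,j_r)$ that differ from all other entries. Put $\rho=\min\{1,\sqrt{2r/n}\}$ and $\psi_l=\mathbb E_i\varphi_l(i)^2$. We claim that
$$|\mathbb E\Phi|\le\rho^{m(j)}(2e)^r\,\bar\nu^{\,r-2}\,\frac{\psi_\ell+\psi_{\ell'}}2.\tag{12}$$

Each index is read from a *cell*, meaning one position of one permutation. For any assignment of the $r$ variables to cells, $i_1$ and $i_r$ are uniformly distributed. So (10) gives (12) without the factor $\rho^{m(j)}$ for every assignment. This settles the case $r\ge n/2$.

Suppose $r<n/2$ and some variable is alone in its cell. Let $a<r$ be the number of other cells in use in the same permutation. Conditionally on all other cells in use, the variable is uniform on the $n-a$ remaining values. Since $\Phi$ has zero sum in that variable, $\mathbb E\Phi$ equals $-1/(n-a)$ times a sum of $a$ expectations. In each of them, the variable is reassigned to one of the $a$ other cells.

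The total weight of these terms is $a/(n-a)\le\rho^2$. Each reassignment lowers the number of variables that are alone in their cells by at most two. In both shuffling schemes, at least $m(j)$ variables are alone initially. Repeating the step $\lceil m(j)/2\rceil$ times proves (12).

**Step 4: the sum over positions.** We first show that
$$\sum_{j\in[n]^r}\rho^{m(j)}\le e^{3r}(rn)^{r/2}.\tag{13}$$
For $r\ge n$, the bound $n^r$ suffices. For $r<n$, the sum is $r!$ times the coefficient of $z^r$ in $(1+\rho z+\sum_{k\ge2}z^k/k!)^n$. At $z=\sqrt{r/n}$ this series is at most $(1+3r/n)^n\le e^{3r}$. Its coefficients are nonnegative, so (13) follows.

Now fix the block sizes. Allow the distinct positions within each block to appear in any order, with $\ell,\ell'$ computed after sorting. This counts each tuple $\prod_sr_s!$ times. Give these tuples probabilities proportional to $\rho^{m(j)}$.

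This distribution is invariant under relabeling $[n]$. Thus each position is uniform, and two positions in the same block have any given distance with probability at most $2/n$. By a union bound, each of $\ell,\ell'$ takes any given value with probability at most $r^2/n$. Since $\sum_{l<n}\psi_l\le8\Lambda$, (12) and (13) yield
$$|\Gamma_r|\le C^r\,\bar\nu^{\,r-2}\,(rn)^{(r-2)/2}\,\Lambda\sum_{p\le K}\ \sum_{r_1+\dots+r_p=r}\frac1{r_1!\cdots r_p!}.$$
The double sum is at most $2^r$. It is also at most $K^r/r!$, by the multinomial theorem. Hence it is at most $e^r\min\{1,K/r\}^{(r-2)/2}$. Finally, $\bar\nu^2\,rn\min\{1,K/r\}=\theta$, which proves (7).

**Step 5: the second-order term.** By (3), the terms with both factors in one epoch contribute
$$-\frac1{n-1}\sum_{k=0}^{K-1}\sum_{j<j'}\mathbb E_i\,(G^{n-j'}B^{K-1-k}v)^TN_iG^{j'-j-1}N_i(G^{j-1}B^kv).$$
Replacing the two outer vectors by $v$ gives $-Kh$. By (6), the error is at most
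$$K\sum_{l<n}\big(2\nu\sqrt\gamma\,\mathbb E_i\|G^lN_iv\|+\nu^2\gamma\big)\le2\sqrt{K\delta^2\theta\gamma}+\theta\gamma.$$

Terms with factors in different epochs vanish for reshuffling. For single shuffling they sum to $\mathbb E\langle\sum_{j_2}y,\,\mathcal C\sum_{j_1}x\rangle$, in the notation of Step 2 with $r=p=2$. Here $\|\mathcal C\|\le e^2$. Both $x^\circ$ and $x-x^\circ$ have zero sum in $i_1$, so (4) and (11) give
$$\mathbb E\Big\|\sum_{j_1}x^\circ\Big\|^2\le2K\delta^2,\qquad\mathbb E\Big\|\sum_{j_1}(x-x^\circ)\Big\|^2\le8\theta\gamma.$$
The same holds for $y$ and its constant part $y^\circ$. Up to the error allowed in (8), the contribution is therefore
$$-\Gamma':=\mathbb E\Big\langle\sum_{j_2}y^\circ,\,\mathcal C\sum_{j_1}x^\circ\Big\rangle,\qquad|\Gamma'|\le CK\delta^2.$$
By (3) and the zero row sums of $\chi$,
$$-\Gamma'=\sum_{k'<k}\mathbb E_i\,(N_iv)^TB^{k-k'-1}f(G)N_iv,$$
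where
$$f(z)=\sum_{j,j'}\chi_{jj'}z^{j'-1}z^{n-j}=\frac{n^2z^{n-1}-(1+z+\dots+z^{n-1})^2}{n-1}.$$
The scalar AM-GM inequality gives $f\le0$ on $[0,1]$. Thus $\Gamma'\ge0$, and (8) follows. ∎

### B.2 Proof of Lemma 6

In this subsection and the next, put
$$Y_j=\sum_{i\le j}N_{\sigma(i)},\qquad D(u)=\sum_i\|N_iu\|^2,\qquad q(u)^2=D(u)+n\,u^TMu.$$
Note that $Y_0=Y_n=0$. Write $\operatorname{av}$ for the average over $j\in[n]$. In the present subsection $\eta\le2\pi^2/n^2$ and $n$ is large.

**Step 1: construction.** We use the classical Floquet decomposition of a periodic linear recursion. Fix $\sigma$, and let $Q_j=A_{\sigma(j)}\cdots A_{\sigma(1)}$ and $P=Q_n$. Since $\|Q_j-I\|=O(1/n)$, the binomial series defines a real matrix $Z=P^{1/n}$. The matrices $F_j=Q_jZ^{-j}$ satisfy
$$F_0=F_n=I,\qquad A_{\sigma(j)}F_{j-1}=F_jZ.$$
Define
$$F=\operatorname{av}F_j,\qquad T=\operatorname{av}F_{j-1}^TF_j,\qquad S=TZ,\qquad H=H_\sigma=2F^TF+S-T-T^T.$$
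The matrix $S=\operatorname{av}F_{j-1}^TA_{\sigma(j)}F_{j-1}$ is symmetric, and hence so is $H$. All of $F_j,F,T,S,H$ are within $O(1/n)$ of $I$. In particular, $H$ is positive definite.

**Step 2: contraction.** Given $x$, put $y=Zx$, $z=x-y$, $f_j=F_jx$ and $w=Fy$. By the periodic case of (5) and the choice of $\eta$,
$$\omega(x):=\operatorname{av}\|f_j-f_{j-1}\|^2-2\eta\operatorname{av}\|f_j-Fx\|^2\ge0.$$
The definitions give
$$\operatorname{av}M_{\sigma(j)}f_{j-1}=Fz,\qquad\operatorname{av}f_{j-1}^TM_{\sigma(j)}f_{j-1}=\tfrac12\operatorname{av}\|f_j-f_{j-1}\|^2+x^TTz.$$
Since $M_i\preceq\eta I$,
$$\operatorname{av}(f_{j-1}-w)^TM_{\sigma(j)}(f_{j-1}-w)\le\eta\operatorname{av}\|f_j-Fx\|^2+\eta\|Fz\|^2.$$
Expanding the left side and multiplying by two, we obtain
$$\omega(x)+2w^TMw\le4w^TFz-2x^TTz+2\eta\|Fz\|^2.$$

On the other hand, $x^TSx-y^TSy=2z^TTy-z^TSz$, because $S$ is symmetric and $Sx=Ty$. Also $x^TTx-y^TTy=x^TTz+z^TTy$. Therefore
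$$x^THx-y^THy=4w^TFz-2x^TTz+2\|Fz\|^2-z^TSz.$$
For large $n$ we have $(2-2\eta)F^TF\succeq S$. Comparing the last two displays gives
$$x^THx-(Zx)^THZx\ge\omega(x)+2(FZx)^TM\,FZx\ge0.\tag{14}$$
Since $P=Z^n$, this proves $P^THP\preceq H$.

**Step 3: the distance from $H$ to $I$.** Fix a unit vector $v$ and write $q=q(v)$. Call a matrix $X$ *small* if $\|X\|=O(1/n)$ and $\|Xv\|+\|X^Tv\|=O(\sqrt n\,q)$. Call it *negligible* if the second bound improves to $O(q/\sqrt n)$. A product of two small matrices is negligible. Write $\equiv$ for equality up to a negligible matrix.

By Cauchy–Schwarz, $\sum_i\|N_iv\|\le\sqrt n\,q$, so each $Y_j$ is small. From $M^2\preceq\eta M$ we get $\|Mv\|=O(n^{-3/2}q)$, so $jM$ is negligible for $j\le n$. Now
$$Q_j=I+Y_j-jM-\sum_{i\le j}(A_{\sigma(j)}\cdots A_{\sigma(i+1)}-I)M_{\sigma(i)}.$$
This identity and its analogue for $Q_j^T$ show that $Q_j\equiv I+Y_j$. In particular, $P\equiv I$.

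For $|k|\le n$, the binomial series gives $Z^k-I=\frac kn\Psi_k(P-I)$, where $\Psi_k$ is a matrix that commutes with $P$ and has norm at most $2$. Hence
$$Z^k\equiv I,\qquad\|(Z-I)v\|=O(n^{-3/2}q),\qquad F_j\equiv I+Y_j.$$
With $\bar Y=\operatorname{av}Y_j$, each of $F^TF$, $T$, $S$ and $H$ is therefore $\equiv I+2\bar Y$.

Since $\bar Y=\sum_j\frac{n-j+1}nN_{\sigma(j)}$, (3) gives $\mathbb E\|\bar Yv\|^2=\frac{n+1}{12n}D(v)$. Using $H+H^{-1}-2I=(H-I)H^{-1}(H-I)$, we obtain
$$\mathbb E\,v^T(H+H^{-1})v\le2+\big(\tfrac13+O(n^{-1/2})\big)q^2.\tag{15}$$

**Step 4: the decrease in the first epoch.** Apply (14) with $x=Z^kv$, for $0\le k<n$. By Step 3 and $\|M_i\|=O(n^{-2})$,
$$f_j-f_{j-1}=-M_{\sigma(j)}F_{j-1}x+F_j(I-Z)x=N_{\sigma(j)}v+O(n^{-3/2}q).$$
Thus $\operatorname{av}\|f_j-f_{j-1}\|^2\ge D(v)/n-O(q^2/n^2)$.

Also $f_j-v=Y_jv+O(q/\sqrt n)$ and $w-v=\bar Yv+O(q/\sqrt n)$. By (4), both have mean square $O(q^2)$. We now use
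$$\operatorname{av}\|f_j-Fx\|^2\le\operatorname{av}\|f_j-v\|^2,\qquad2w^TMw\ge v^TMv-2\eta\|w-v\|^2.$$
These show that $\mathbb E[\omega(x)+2w^TMw]\ge q^2/n-O(q^2/n^2)$. Summing (14) over $k$ gives
$$\mathbb E\,v^T(H-P^THP)v\ge(1-O(1/n))\,q^2.$$
Subtracting this from (15) proves the second assertion of the lemma for all large $n$. ∎

### B.3 Proof of Lemma 7

Put $g=n\eta$, which we take to be small. Then $D(u)\le4n\eta^2\|u\|^2$ and $q(u)\le\|u\|$. Let $t=t_\sigma\ge1$ and $b=b_\sigma\ge0$ be the least numbers such that, for all $u,x,y$,
$$\operatorname{av}\|Y_ju\|^2\le tD(u),\qquad\Big|\sum_{j<l}x^TN_{\sigma(l)}N_{\sigma(j)}y\Big|\le b\sqrt{D(x)D(y)}.$$

**Step 1: moments.** We show that
$$\mathbb E\,e^{ct/d^2}\le C,\qquad\mathbb E\,b^4\le C_d.\tag{16}$$
Every $N_i$ vanishes on the kernel of the quadratic form $D$. Choose a $D$-orthonormal basis $(v_\alpha)$ of a complement of this kernel. Then $t\le1+\sum_\alpha\operatorname{av}\|Y_jv_\alpha\|^2$.

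For $0<j<n$, each coordinate of $Y_jv_\alpha$ has the form $X=\sum_{i\in\sigma([j])}a_i$, with $\sum a_i=0$ and $\sum a_i^2\le1$. Take an independent $k\sim\operatorname{Bin}(n,\frac12)$ and let $X'=\sum_{i\in\sigma([k])}a_i$. The set $\sigma([k])$ is a uniform subset of $[n]$, so $\mathbb Ee^{sX'}=\prod_i\cosh(sa_i/2)\le e^{s^2/8}$.

Given $k$ and the set $\sigma([j])$, the mean of $X'$ is $\frac kjX$ if $k\le j$, and $\frac{n-k}{n-j}X$ otherwise. The average of this factor over $k$ is at least $\mathbb E\min\{k,n-k\}/n\ge\frac18$. Jensen's inequality gives $\mathbb Ee^{sX}\le e^{8s^2}$ for all real $s$, and hence $\mathbb Ee^{cX^2}\le2$. Convexity now gives the first bound in (16).

For the second bound it suffices to treat $x=v_\alpha$ and $y=v_{\alpha'}$. Generate $\sigma$ by sorting independent uniform variables $U_i\in[0,1]$. The sum in question is $\sum_{i\ne i'}\mathbf 1_{U_i<U_{i'}}a_{ii'}$, where $a_{ii'}=(N_{i'}x)^TN_iy$. The matrix $a$ has zero row and column sums, Frobenius norm at most one, and $|\operatorname{tr}a|\le1$. The Hoeffding decomposition of the sum is therefore
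$$-\tfrac12\operatorname{tr}a+\sum_{i\ne i'}a_{ii'}\big(\mathbf 1_{U_i<U_{i'}}-\tfrac12-U_{i'}+U_i\big).$$
The bracket is bounded and has mean zero in either variable. Burkholder's inequality [2] and the triangle inequality give $\|\sum_i\xi_i\|_{L^4}^2\le C\sum_i\|\xi_i\|_{L^4}^2$ for martingale differences $\xi_i$. Apply this first to the larger of the two indices, and then to the smaller. The $L^4$ norm of the sum is at most $C$, which completes (16).

**Step 2: one epoch.** Fix $\sigma$ and write $P=P_\sigma$. For the trajectory $u_j=A_{\sigma(j)}u_{j-1}$ from $u_0=u$, let $R(u)^2=\operatorname{av}\|u_{j-1}-u\|^2$. We have
$$u_j-u=Y_ju-jMu-\sum_{i\le j}M_{\sigma(i)}(u_{i-1}-u).$$
Here $\|nMu\|\le\sqrt g\,q(u)$, and the last sum has norm at most $2gR(u)$. For small $g$ it follows that
$$R(u)^2+\|Pu-u\|^2\le C\big(tD(u)+gq(u)^2\big)\le Ct\,q(u)^2.\tag{17}$$

Since $u_j-u_{j-1}=N_{\sigma(j)}u-Mu-M_{\sigma(j)}(u_{j-1}-u)$, the first two terms in Lemma 5 satisfy
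$$\sum_j\|u_j-u_{j-1}\|^2\ge\tfrac12D(u)-Cg\big(q(u)^2+R(u)^2\big),\qquad2n\,w^TMw\ge n\,u^TMu-g\|Pu-u\|^2.$$
The last term there is at most $Cg(R(u)^2+\|Pu-u\|^2)$. With (17), we conclude that
$$\|Pu\|^2\le\|u\|^2-\tfrac14q(u)^2+Cgt\,D(u).\tag{18}$$

We also need the bilinear bound
$$|x^T(P-I)y|\le\beta_\sigma\,q(x)q(y),\qquad\beta_\sigma=C(t_\sigma+b_\sigma)\ge1.\tag{19}$$
Let $(y_j)$ be the trajectory from $y$. Put $z_j=\sum_{l>j}M_{\sigma(l)}x=(n-j)Mx+Y_jx$, so that $\operatorname{av}\|z_j\|^2\le Ct\,q(x)^2$. Unrolling the recursion twice gives
$$\begin{aligned}x^T(P-I)y={}&-n\,x^TMy+\sum_jz_j^TMy-\sum_l(Mx)^TY_{l-1}y\\&+\sum_{j<l}x^TN_{\sigma(l)}N_{\sigma(j)}y+\sum_jz_j^TM_{\sigma(j)}(y_{j-1}-y).\end{aligned}$$
By Cauchy–Schwarz and (17), the five terms are bounded in absolute value by $q(x)q(y)$ times $1$, $C\sqrt{gt}$, $\sqrt{gt}$, $b$ and $Cgt$, respectively. This proves (19).

**Step 3: comparing two orders.** Let $V_\sigma=\sum_{k<K}q(P_\sigma^kv)^2$. Summing (18) over the epochs gives
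$$\mathbb E\|P_\sigma^Kv\|^2\le\|v\|^2-\tfrac14\mathbb EV_\sigma+Cg\,\mathbb E[t_\sigma V_\sigma].\tag{20}$$
It remains to bound the last expectation by $C_d\,\mathbb EV_\sigma$. By Markov's inequality, some fixed permutation $\sigma'$ satisfies both $V_{\sigma'}\le3\mathbb EV_\sigma$ and $\beta_{\sigma'}\le3\mathbb E\beta_\sigma\le C_d$.

Put $v_k=P_{\sigma'}^kv$, $e_k=P_\sigma^kv-v_k$ and $\beta=\beta_\sigma+\beta_{\sigma'}$. Then $e_0=0$ and $e_{k+1}=P_\sigma e_k+\xi_k$, where $\xi_k=(P_\sigma-P_{\sigma'})v_k$. By (19), $|x^T\xi_k|\le\beta q(x)q(v_k)$ for all $x$. In particular, $\|\xi_k\|\le\beta q(v_k)$. Writing $P_\sigma e_k=e_k+(P_\sigma-I)e_k$ and using (17), we get
$$2(P_\sigma e_k)^T\xi_k\le C\sqrt t\,\beta\,q(e_k)q(v_k)\le\tfrac18q(e_k)^2+Ct\beta^2q(v_k)^2.$$
Now (18) gives, with $\kappa=Cn^2\eta^3$,
$$\|e_{k+1}\|^2\le(1+\kappa t)\|e_k\|^2-\tfrac18q(e_k)^2+Ct\beta^2q(v_k)^2.$$
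Divide by $(1+\kappa t)^{k+1}$ and sum over $k<K$. This bounds $\sum_{k<K}q(e_k)^2$, and hence $V_\sigma$, by $Ce^{K\kappa t}\,t\beta^2V_{\sigma'}$.

If $Kn^2\eta^3\le c_d$ with $c_d$ small, then (16) and Cauchy–Schwarz yield
$$\mathbb E[t_\sigma V_\sigma]\le C\,\mathbb E\big[t^2e^{K\kappa t}\beta^2\big]\,V_{\sigma'}\le C_d\,\mathbb EV_\sigma.$$
If also $g\le c_d$, with $c_d$ small enough, the right side of (20) is at most $\|v\|^2$. ∎
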